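\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Derivation of the Minimum Probability of\\ Lifetime Exponential Parisian Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liang and Young's formulas for the minimum probability of lifetime exponential Parisian ruin in a Black--Scholes market and for the investment strategy that attains it. The original proof solves a dual problem with two free boundaries, which leads to four nonlinear equations in four unknowns. We instead construct the slope of the value function, up to a constant factor, and integrate it. Convexity, the boundary values, and smooth pasting then hold by definition, and there is no system to solve. Optimality follows from one identity, which writes the cost of any admissible strategy as the candidate value plus the expected integral of a square. We also prove that the optimal feedback generates an admissible strategy and that the optimum is unique.
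\end{abstract}

\noindent\textbf{Keywords} Exponential Parisian ruin $\cdot$ Lifetime ruin $\cdot$ Optimal investment

\smallskip
\noindent\textbf{Mathematics Subject Classification} 93E20 $\cdot$ 91G10 $\cdot$ 49L20

\section{Introduction}

Milevsky and Robinson \cite{MR} proposed measuring a retiree's financial risk by the chance that she outlives her wealth, and Young \cite{Y} determined how to invest so as to make that chance smallest. Later work allows wealth to remain negative for a while. Bayraktar and Young \cite{BY} minimized the expected time spent below zero, and Cohen and Young \cite{CY} treated more general running penalties. Liang and Young \cite{LY} considered \emph{lifetime exponential Parisian ruin}, which occurs if an excursion of wealth below zero outlasts an exponential clock while the individual is alive. Their main result, \cite[Theorem 2.2]{LY}, gives the value function and the optimal strategy explicitly.

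The proof in \cite{LY}, the only one we know of, follows the method of \cite{BY}. A Legendre transform turns the Hamilton--Jacobi--Bellman (HJB) equation into a problem with two free boundaries. Value matching and smooth pasting give four nonlinear equations, which are reduced by elimination. The solution is shown to be concave and is transformed back. Finally, it is identified with the value function by a verification theorem that uses two Poisson processes and two cemetery states. Smooth pasting at a threshold also appears in the recent work of Sekine and Wunsch \cite{SW} on a related drawdown problem.

In this paper, we avoid the free-boundary problem. We first find a continuous, decreasing function of wealth that is to be proportional to the marginal value, and we \emph{define} the candidate as its normalized integral. The candidate is then automatically convex and $\C^1$, with the correct boundary values. We obtain the HJB equation on each side of zero by integrating inward from the corresponding end of the wealth interval, so no condition at zero is left to enforce. For the verification, we average out the clocks and complete a square. This covers all admissible strategies at once, whether or not they are of feedback type.

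The theorem and its formulas are due to Liang and Young, but our proof uses none of their results. Several of its ingredients are classical. Treating wealth as a function of marginal value is the linearization that underlies the Legendre method; see Karatzas et al.\ \cite{KLSS}. In problems without killing, the value is often a normalized scale function, as in Pestien and Sudderth \cite{PS} and Angoshtari et al.\ \cite{ABY}, and our definition of the candidate imitates that form. The link between exponential clocks and occupation times is in Landriault et al.\ \cite{LRZ}, and completing the square is standard in stochastic control. Our contribution is the observation that normalizing the integral of the slope replaces the pasting system, even though the killing rate jumps at zero.

The paper proceeds as follows. Section \ref{sec:main} contains the model and the whole proof. Section \ref{sec:prop} records two consequences for the optimal strategy, and Section \ref{sec:conc} summarizes.

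\section{Computing the Minimum Probability of Lifetime Exponential Parisian Ruin}\label{sec:main}

In Section \ref{sec:model}, we recall the problem and derive an identity for the cost of a strategy. In Section \ref{sec:slope}, we build a function to which the identity applies and deduce the theorem.

\subsection{Financial Model and Cost Identity}\label{sec:model}

Fix constants $\mu>r>0$ and $\sigma,c,\lambda,\rho,L>0$. Let $B$ be a standard Brownian motion for a filtration $\{\F_t\}_{t\ge0}$ that satisfies the usual conditions. An individual consumes at rate $c$, holds the amount $\pi_t$ in a risky asset with drift $\mu$ and volatility $\sigma$, and earns interest at rate $r$ on the remainder. Her wealth follows
\begin{equation}\label{eq:W}
\dd W_t=\big(rW_t-c+(\mu-r)\pi_t\big)\dd t+\sigma\pi_t\,\dd B_t,\qquad W_0=w\in[-L,c/r].
\end{equation}
A strategy $\pi$ is \emph{admissible} if it is measurable and adapted, satisfies $\int_0^t\pi_s^2\,\dd s<\infty$ almost surely for every $t$, and vanishes from the moment wealth reaches $c/r$. Thus, wealth is absorbed at $c/r$.

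The time of death $\tau_d$ is exponential with rate $\lambda$. Each excursion of $W$ below zero, including the initial one if $w<0$, carries its own exponential clock with rate $\rho$. The clocks, $\tau_d$, and $\F_\infty$ are mutually independent. Let $\kappa$ be the first time that an excursion outlasts its clock, let $\tau_L=\inf\{t\ge0:W_t\le-L\}$, and set
\[
p=\frac{\rho}{\lambda+\rho},\qquad \ell=\frac cr+L,\qquad \delta=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2,\qquad k(w)=\lambda+\rho\one_{\{w<0\}}.
\]
The value function of \cite{LY} is $\psi(w)=\inf_\pi J(w,\pi)$, in which the infimum is over admissible strategies and
\[
J(w,\pi)=\P(\kappa<\tau_d\wedge\tau_L)+p\,\P(\tau_L\le\kappa\wedge\tau_d).
\]
We write $\tau$ for the exit time of $W$ from $]-L,c/r[\,$, and $D_t=\exp\big(-\int_0^tk(W_s)\,\dd s\big)$. Note that $D_t\le e^{-\lambda t}$ and $D_\infty=0$.

We use two standard facts from stochastic calculus.
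\begin{itemize}
\item[(I)] If $f:\R\to\R$ has a locally absolutely continuous derivative and $X$ is a continuous semimartingale, then It\^o's formula holds for $f(X)$ in its usual form, with any Borel version of $f''$; see \cite[Section 3.7]{KS} or \cite{OS}.
\item[(N)] Let $\alpha,\beta:\R\to\R$ be bounded Borel functions, with $\inf\beta>0$ and $\beta$ of bounded variation on compact intervals. Then, $\dd U_t=\alpha(U_t)\dd t+\beta(U_t)\dd B_t$ has a unique strong solution from every initial point. This is Nakao's pathwise uniqueness theorem \cite{N}, combined with weak existence and the Yamada--Watanabe theorem \cite[Sections 5.3 and 5.5]{KS}.
\end{itemize}
Fact (I) is also used in \cite{LY}. We need (N) only to show that the optimally controlled wealth process exists, a point that \cite{LY} leaves implicit.

\begin{lem}\label{lem:cost}
Let $\Psi\in\C^1([-L,c/r])$ satisfy $\Psi(-L)=p$ and $\Psi(c/r)=0$, and suppose that $y=-\Psi_w$ is non-negative and absolutely continuous. Let $a$ be a positive Borel function on $[-L,c/r[$ such that $\Psi_{ww}=y/a$ almost everywhere and
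\begin{equation}\label{eq:HJB}
k\Psi-\rho\one_{\{w<0\}}=y\,(c-rw-\delta a),\qquad -L\le w<c/r.
\end{equation}
Put $\pi^*=(\mu-r)a/\sigma^2$. Then, for every $w\in[-L,c/r]$ and every admissible $\pi$,
\begin{equation}\label{eq:square}
J(w,\pi)=\Psi(w)+\frac{\sigma^2}{2}\,\E\int_0^\tau D_t\,\frac{y(W_t)}{a(W_t)}\big(\pi_t-\pi^*(W_t)\big)^2\dd t.
\end{equation}
\end{lem}

\begin{proof}
Condition on $\F_\infty$. Multiplying over the excursions, we see that the probability that no clock has rung by time $t$ is $\exp\big(-\rho\int_0^t\one_{\{W_s<0\}}\dd s\big)$. Thus, $\kappa$ and $\tau_d$ are conditionally independent, with hazard rates $\rho\one_{\{W_t<0\}}$ and $\lambda$, and
\begin{equation}\label{eq:J}
J(w,\pi)=\E\Big[\int_0^{\tau_L}\rho\one_{\{W_t<0\}}D_t\,\dd t+pD_{\tau_L}\Big]
=\E\Big[\int_0^{\tau}\rho\one_{\{W_t<0\}}D_t\,\dd t+D_\tau\Psi(W_\tau)\Big].
\end{equation}
The second equality uses absorption at $c/r$, and its last term is read as $0$ if $\tau=\infty$.

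Extend $\Psi$ to $\R$ by its tangent lines at the endpoints. By (I) and \eqref{eq:HJB}, before time $\tau$,
\begin{align*}
\dd\big(D_t\Psi(W_t)\big)+\rho\one_{\{W_t<0\}}D_t\,\dd t
&=D_t\,y\Big(\delta a-(\mu-r)\pi_t+\frac{\sigma^2\pi_t^2}{2a}\Big)\dd t-\sigma D_t\,y\,\pi_t\,\dd B_t\\
&=\frac{\sigma^2}{2}\,D_t\,\frac ya\,(\pi_t-\pi^*)^2\,\dd t-\sigma D_t\,y\,\pi_t\,\dd B_t,
\end{align*}
in which $y$, $a$, and $\pi^*$ are evaluated at $W_t$. Integrate up to $T_n=\tau\wedge n\wedge\inf\{t:\int_0^t\pi_s^2\,\dd s\ge n\}$ and take expectations. The stochastic integral has mean zero because $y$ is bounded. As $n\to\infty$, we have $T_n\uparrow\tau$. Bounded convergence applies to $D_{T_n}\Psi(W_{T_n})$, and monotone convergence applies to the two time integrals. In view of \eqref{eq:J}, the limit is \eqref{eq:square}.
\end{proof}

\subsection{Constructing $\psi$ from Its Slope}\label{sec:slope}

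We describe the shortfall $x=c/r-w$ as a function of the relative slope $z=y/y(-L)\in[0,1]$. In these variables, $a=zx'(z)$, and the right side of \eqref{eq:HJB} is a multiple of $z(rx-\delta zx')$.

For $\gamma>0$, consider the quadratic equation
\begin{equation}\label{eq:roots}
(b-1)(\delta b+\gamma)-rb=0.
\end{equation}
Its left side is negative at $b=0$ and $b=1$, so one root exceeds $1$ and the other is negative. As in \cite{LY}, let $B_1>1$ be the larger root for $\gamma=\lambda$, let $B_3>1$ and $B_4<0$ be the roots for $\gamma=\lambda+\rho$, and put $q=B_1/(B_1-1)$. For any root $b$, the pair $F=z^b$, $x=\frac{b}{b-1}z^{b-1}$ satisfies
\begin{equation}\label{eq:pair}
zx'=F',\qquad z(rx-\delta zx')=\gamma F.
\end{equation}
These relations are linear in $(F,x)$. On each side of zero wealth, we choose the combination for which $F$ vanishes at the outer endpoint.

For negative wealth, $\gamma=\lambda+\rho$ and the outer endpoint is $z=1$, so we take
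\begin{equation}\label{eq:minus}
F_-(z)=K\big(z^{B_3}-z^{B_4}\big),\qquad
x_-(z)=K\Big(\frac{B_3}{B_3-1}\,z^{B_3-1}-\frac{B_4}{B_4-1}\,z^{B_4-1}\Big),
\end{equation}
in which
\[
K=\ell\,\frac{(B_3-1)(1-B_4)}{B_3-B_4}>0
\]
makes $x_-(1)=\ell$. Because $zx_-'=F_-'>0$ and $x_-(0+)=-\infty$, there is a unique $z_0\in\,]0,1[$ with $x_-(z_0)=c/r$. For non-negative wealth, $\gamma=\lambda$ and the outer endpoint is $z=0$, so we take
\begin{equation}\label{eq:plus}
F_+(z)=\frac{cz_0}{rq}\Big(\frac z{z_0}\Big)^{B_1},\qquad x_+(z)=\frac cr\Big(\frac z{z_0}\Big)^{B_1-1}.
\end{equation}
Let $x=x_+$ on $[0,z_0]$ and $x=x_-$ on $[z_0,1]$. This is a continuous, increasing bijection from $[0,1]$ onto $[0,\ell]$. Define $z(w)$ by $x(z(w))=c/r-w$, and set
\begin{equation}\label{eq:Psi}
\Psi(w)=y_L\int_w^{c/r}z(v)\,\dd v,\qquad\text{in which}\qquad y_L=p\Big/\int_{-L}^{c/r}z(v)\,\dd v .
\end{equation}
Finally, let $a(w)$ be the value at $z=z(w)$ of $zx_-'(z)$ if $w<0$, and of $zx_+'(z)$ if $0\le w<c/r$.

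\begin{prop}\label{prop:Psi}
The function $\Psi$ is strictly decreasing and strictly convex, and $\Psi$ and $a$ satisfy the hypotheses of Lemma \ref{lem:cost}. Moreover,
\begin{equation}\label{eq:branches}
\Psi(w)=p+y_LF_-(z(w))\ \text{ on }[-L,0],\qquad \Psi(w)=y_LF_+(z(w))\ \text{ on }[0,c/r].
\end{equation}
\end{prop}

\begin{proof}
The boundary values are built into \eqref{eq:Psi}. The function $y=-\Psi_w=y_Lz(w)$ is continuous and decreases strictly to $0$, which gives the monotonicity and convexity. Except at $0$ and $c/r$, it is $\C^1$, with $-y_w=y_L/x'(z)=y/a$. Being continuous and monotone, it is therefore absolutely continuous.

On each branch, the first relation in \eqref{eq:pair} gives
\[
\frac{\dd}{\dd z}\Psi\big(c/r-x(z)\big)=y_L\,zx'(z)=y_LF_\pm'(z).
\]
Integrate from $z=1$, where $\Psi=p$ and $F_-=0$, and from $z=0$, where $\Psi=0$ and $F_+=0$. This proves \eqref{eq:branches}. Because $(\lambda+\rho)p=\rho$, the second relation in \eqref{eq:pair} now gives
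\[
k\Psi-\rho\one_{\{w<0\}}=y_L\,kF_\pm=y_Lz\,(rx-\delta zx')=y\,(c-rw-\delta a),
\]
which is \eqref{eq:HJB}.
\end{proof}

We can now prove the main theorem. Parts (a) and (b) solve the control problem, and part (c) puts the answer in the form given in \cite{LY}.

\begin{thm}[Liang and Young]\label{thm:main}
Put $y_0=z_0y_L$. For $-L\le w<0$, let $z=y/y_L$ be the unique solution in $]z_0,1]$ of $w=c/r-x_-(z)$.
\begin{enumerate}
\item[\rm(a)] The value function $\psi$ equals the decreasing, convex function $\Psi$. Explicitly,
\begin{equation}\label{eq:psi}
\psi(w)=
\begin{cases}
p-Ky_L\big(z^{B_4}-z^{B_3}\big),&-L\le w<0,\\[1ex]
\dfrac{cy_0}{rq}\Big(1-\dfrac{rw}{c}\Big)^q,&0\le w\le c/r.
\end{cases}
\end{equation}
\item[\rm(b)] There is an admissible strategy with $\pi_t=\pi^*(W_t)$ for $t<\tau$, and it is optimal. Here,
\begin{equation}\label{eq:pi}
\pi^*(w)=
\begin{cases}
\dfrac{\mu-r}{\sigma^2}\,K\big(B_3z^{B_3-1}-B_4z^{B_4-1}\big),&-L\le w<0,\\[2ex]
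\dfrac{\mu-r}{\sigma^2}\,\dfrac{c/r-w}{q-1},&0\le w\le c/r,
\end{cases}
\end{equation}
and $\pi^*=-\frac{\mu-r}{\sigma^2}\,\psi_w/\psi_{ww}$ on $]-L,c/r[\,\setminus\{0\}$.
\item[\rm(c)] We have $q=\frac1{2r}\big[(r+\lambda+\delta)+\sqrt{(r+\lambda+\delta)^2-4r\lambda}\,\big]$ and, for both $(i,j)=(3,4)$ and $(i,j)=(4,3)$,
\begin{equation}\label{eq:y0}
\frac p{y_0}=\frac{B_i-1}{B_i}\,\ell\,z_0^{B_j-1}+\frac{B_1-B_i}{B_1B_i}\,\frac cr .
\end{equation}
Furthermore, $\psi(w)=\max_{0\le y\le y_L}\big(\hat\psi(y)-wy\big)$, in which
\begin{equation}\label{eq:dual}
\hat\psi(y)=
\begin{cases}
\dfrac cr\Big[y-\dfrac{y_0}{B_1}\Big(\dfrac y{y_0}\Big)^{B_1}\Big],&0\le y\le y_0,\\[2ex]
p+\dfrac cr\,y-Ky_L\Big[\dfrac{(y/y_L)^{B_3}}{B_3-1}+\dfrac{(y/y_L)^{B_4}}{1-B_4}\Big],&y_0<y\le y_L.
\end{cases}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Parts (a) and (b).} Because $(B_1-1)(q-1)=1$, for $w\ge0$ we have $z(w)=z_0(1-rw/c)^{q-1}$ and $a=(c/r-w)/(q-1)$. For $w<0$, we have $a=F_-'(z)$. Hence, the right side of \eqref{eq:psi} is \eqref{eq:branches}, and the right side of \eqref{eq:pi} is $(\mu-r)a/\sigma^2$. By Proposition \ref{prop:Psi} and \eqref{eq:square}, $J(w,\pi)\ge\Psi(w)$ for every admissible $\pi$, with equality if $\pi_t=\pi^*(W_t)$ for $t<\tau$.

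It remains to produce such a strategy. If $w=c/r$, take $\pi\equiv0$. Otherwise, let $h(u)=e^{-u}\pi^*(c/r-e^u)$ for $u\le\ln\ell$, and $h(u)=h(\ln\ell)$ for $u>\ln\ell$. On $]\ln(c/r),\ln\ell]$, the function $h$ agrees with a function that is positive and $\C^1$ on the closed interval, and on each side of that interval it is a positive constant. Thus, (N), applied with the Brownian motion $-B$, gives a strong solution of
\[
\dd U_t=\big(r-(\mu-r)h(U_t)-\tfrac12\sigma^2h(U_t)^2\big)\dd t-\sigma h(U_t)\,\dd B_t,\qquad U_0=\ln(c/r-w).
\]
By It\^o's formula, $W=c/r-e^U$ solves \eqref{eq:W} with $\pi_t=e^{U_t}h(U_t)$. This strategy is admissible because its paths are locally bounded and $W$ never reaches $c/r$. It equals $\pi^*(W_t)$ for $t<\tau$.

\emph{Part (c).} Substituting $B_1=q/(q-1)$ into \eqref{eq:roots} gives $rq^2-(r+\lambda+\delta)q+\lambda=0$. This quadratic is negative at $1$, and $q>1$, so $q$ is its larger root. Next, both formulas in \eqref{eq:branches} hold at $w=0$, so
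\[
\frac p{y_0}=\frac{B_1-1}{B_1}\,\frac cr+K\big(z_0^{B_4-1}-z_0^{B_3-1}\big).
\]
Adding $\frac{B_i-1}{B_i}\big(x_-(z_0)-c/r\big)=0$ to the right side cancels the power $z_0^{B_i-1}$ and gives \eqref{eq:y0}.

Finally, the convex $\C^1$ function $\Psi$ is the maximum of its tangent lines. The tangent line of slope $-y=-y_Lz$, for $0\le z\le1$, touches at $w=c/r-x(z)$. By \eqref{eq:branches}, its intercept is
\[
\Psi(w)+wy=p\one_{\{z>z_0\}}+\frac cr\,y+y_L\big(F_\pm(z)-zx_\pm(z)\big).
\]
This equals \eqref{eq:dual}, because $F-zx=-z^b/(b-1)$ for the pair $F=z^b$, $x=\frac b{b-1}z^{b-1}$.
\end{proof}

To compare notation, we use the equation numbers of the arXiv version of \cite{LY}. The function $g$ in their (43) is $x_--c/r$, so their $y_{0L}$ is our $z_0$. They define $y_0$ by their (41) or (42), which are the two cases of \eqref{eq:y0}, and then set $y_L=y_0/y_{0L}$. The constants therefore agree, and \eqref{eq:psi}, \eqref{eq:pi}, and \eqref{eq:dual} are their (48), (51), and (44). Thus, Theorem \ref{thm:main} contains all of \cite[Theorem 2.2]{LY}.

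\section{Properties of the Optimal Investment Strategy}\label{sec:prop}

The two identities in Lemma \ref{lem:cost} answer two further questions: whether any other strategy is optimal, and how $\pi^*$ compares with the strategy for ordinary lifetime ruin.

\begin{cor}
An admissible strategy $\pi$ is optimal if and only if $\pi_t=\pi^*(W_t)$ holds $\dd t\otimes\dd\P$-almost everywhere on $\{t<\tau\}$.
\end{cor}

\begin{proof}
The weight $D_t\,y(W_t)/a(W_t)$ in \eqref{eq:square} is strictly positive for $t<\tau$.
\end{proof}

Let $\pi_0(w)=\frac{\mu-r}{\sigma^2}\,\frac{c/r-w}{q-1}$, the strategy found by Young \cite{Y}. Liang and Young \cite[Proposition 3.1]{LY} showed that $\pi^*>\pi_0$ for negative wealth. The next corollary recovers this and exhibits a line that separates the two strategies.

\begin{cor}
For $-L<w<0$, we have $\pi^*(w)>\dfrac{2(c-rw)}{\mu-r}>\pi_0(w)$.
\end{cor}

\begin{proof}
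The right side of \eqref{eq:HJB} equals $y\big(c-rw-\tfrac12(\mu-r)\pi^*\big)$. For $-L<w<0$, the left side is $(\lambda+\rho)(\psi-p)<0$, which gives the first inequality. At $w=0$, the left side is $\lambda\psi(0)>0$ and $\pi^*(0)=\pi_0(0)$, which gives the second inequality at that point. Both of its sides are constant multiples of $c-rw$, so it holds for all $w<c/r$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We proved Liang and Young's theorem by writing the value function as the normalized integral of its slope. The HJB equation reduces to the relations \eqref{eq:pair} for a single power. The only nonlinear equation for a constant is $x_-(z_0)=c/r$, which is part of the statement of the theorem, and the pasting conditions of the original proof come out as consequences. The cost identity \eqref{eq:square} gives optimality and uniqueness together, and it measures exactly what is lost by following any other admissible strategy.

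\end{document}
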